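\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
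\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\tN}{\widetilde{\mathbf{N}}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\yt}{\mathbf{y}^*}\newcommand{\yh}{\hat{\mathbf{y}}}
\newcommand{\pk}{\mathfrak{a}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cD}{\mathcal{D}}

\title{\textbf{Optimal Spectral Structured Prediction without a Spectral Gap}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task in structured prediction is to recover binary node labels from noisy signs on the edges of a graph. The spectral method returns the signs of the principal eigenvector of the signed adjacency matrix. Its known guarantees compare this eigenvector with a noiseless one and need a spectral gap, which rings, grids and geometric graphs lack. We show that on such graphs the eigenvector can be asymptotically orthogonal to the labels while its signs are statistically optimal. Under a local walk-counting condition, we prove a deterministic bound on the number of wrong signs in which the maximum degree takes the place of the gap. On grids of growing range, in any dimension, the method attains the information-theoretic thresholds for both exact and weak recovery, with no refinement step. On the nearest-neighbor square torus with $n$ nodes and noise $1/n\le p\le e^{-C\sqrt{\log n}}$, its expected number of errors is at most $(3+o(1))p^2n$. This matches an oracle that is told all the other labels. The proofs combine local Harnack inequalities with a continuity argument.
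\end{abstract}

\section{Introduction}

In structured prediction many labels are inferred together, and pairwise evidence ties each label to those of its neighbors. The neighbors are usually local: nearby pixels in an image, nearby words in a sentence, nearby sites on a chromosome. Globerson et al.~\cite{GRSY} isolated the role of the graph in a model where each edge reports the product of two binary labels and is wrong with probability $p$. If $\bA$ is the matrix of reports, maximum likelihood inference is
\begin{equation}\label{eq:mle}
\max_{\by\in\{-1,+1\}^n}\by^\top\bA\by ,
\end{equation}
which is NP-hard in general. Efficient methods with guarantees exist for planar graphs~\cite{GRSY}, for graphs with suitable tree decompositions~\cite{FRS} and, through semidefinite programming, for graphs with a large Cheeger constant~\cite{ABBS,BH}.

Zheng and Honorio~\cite{ZH} analyzed the simplest relaxation of \eqref{eq:mle}, which returns the signs of the principal eigenvector of $\bA$. They bound the angle between this vector and the labels, and deduce that most signs are correct. Their bound is informative only if $1-2p$ times the spectral gap of the graph is at least of order $\sqrt{d_{\max}\log n}$. This excludes the local graphs that motivate the model. The obstacle is real: we prove that on such graphs the angle can tend to $\pi/2$. The optimal algorithms of~\cite{CKST,GNW} for graphs with locality work differently. They solve small pieces, propagate or stitch the solutions, and then refine them.

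We show that the signs remain correct after the angle has been lost.
\begin{itemize}
\item On every connected graph that satisfies a local condition, noise is measured against the degree and not against the gap. Neither the Cheeger constant nor the alignment of the Perron vector enters the bounds (Theorems~\ref{thm:det} and~\ref{thm:thick}).
\item On rings and grids of growing range, the method attains the sharp thresholds for exact and weak recovery (Theorem~\ref{thm:sharp}).
\item On the square lattice, the main example of~\cite{GRSY}, taken with periodic boundary, it matches the oracle error, including the constant, for $p$ as large as $e^{-C\sqrt{\log n}}=n^{-o(1)}$ (Theorem~\ref{thm:grid}). No random edges are added, in contrast to the treatment of grids in~\cite{BH,ZH}.
\item These results include regimes where the eigenvector is asymptotically orthogonal to every vector of labels (Theorem~\ref{thm:angle}). Hence no bound on the angle can prove them.
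\end{itemize}

\section{Preliminaries}

This section fixes the notation, the model and the conditions on the graph.

\subsection{Notation}

The graph $G=(V,E)$ is simple and connected, with $n\ge2$ nodes. It has adjacency matrix $\bE$, degrees $d_i$, degree matrix $\bD$ and maximum degree $\Delta=d_{\max}$. We write $i\sim j$ for adjacency, and $B_r(i)$ for the set of nodes within graph distance $r$ of $i$. Sums over edges count each edge once. The Euclidean and spectral norms are written $\norm{\cdot}$, and $\lambda_1$ denotes the largest eigenvalue. Inequalities between vectors or matrices are entrywise. As in~\cite{ZH}, $\theta(\ba,\bb)$ is the angle between two vectors, and
\[
\rho(\ba,\bb)=\tfrac1n\max\big(|\{i:a_ib_i>0\}|,\ |\{i:a_ib_i<0\}|\big).
\]
The standard normal distribution function is $\Phi$. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$. The positive constants $c,C$ may change from line to line, and depend only on the parameters that a statement holds fixed, such as $\ell$ below.

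\subsection{Inference in Structured Prediction}

The true labels are $\yt\in\{-1,+1\}^n$. Independently for each edge, $A_{ij}=A_{ji}$ equals $-y_i^*y_j^*$ with probability $p<1/2$, in which case the edge is \emph{flipped}, and equals $y_i^*y_j^*$ otherwise. All other entries are zero. Like~\cite{ZH}, we study recovery from the edges alone, up to a global sign. Put
\[
\beta=1-2p,\qquad s=\beta^2\Delta,\qquad I=-\log\big(2\sqrt{p(1-p)}\big).
\]
If $p$ is bounded away from zero, then $\beta^2/2\le I\le C\beta^2$.

Let $\bv$ be an eigenvector for the largest eigenvalue of $\bT^{-1}\bA$. The \emph{spectral method} takes $\bT=\Delta\mathbf I$, and the \emph{normalized spectral method} takes $\bT=\bD$. They coincide on regular graphs. Both output the signs $\yh$ of $\bv$, with a fair coin for zero entries. The number of errors is $\err=n(1-\rho(\yh,\yt))$. Conjugating $\bA$ by $\Diag(\yt)$ lets us assume $\yt=\one$ when we analyze these methods.

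\subsection{Local Conditions on the Graph}

\begin{definition}
Let $\ell\ge2$ be an integer. The graph $G$ is \emph{$\ell$-thick} if, for all nodes $i,j$ with $\dist(i,j)\le2$, including $i=j$, there is $k\in\{1,\dots,\ell\}$ with $(\bE^k)_{ij}\ge\Delta^{k-1}/\ell$.
\end{definition}

Two nodes are joined by at most $\Delta^{k-1}$ walks of length $k$. Thickness asks that nearby nodes be joined by a fixed fraction of that number. It allows any diameter and an arbitrarily small gap. Sharp constants need one more condition.

\begin{definition}
The graph $G$ is \emph{$\ell$-flat} if it is $\ell$-thick, and either $|B_r(i)|\le\ell r^2\Delta$ for all $i$ and $r\ge1$, or $G$ is a Cayley graph of an abelian group.
\end{definition}

The \emph{grid of range $r$} in dimension $k$ has node set $(\Z/m\Z)^k$, with $m>2r$, and $i\sim j$ when $0<\norm{i-j}_\infty\le r$. For $k=1$ it is a \emph{ring}. These graphs are flat, with $\ell$ depending only on $k$ (Section~\ref{sec:classes}). The \emph{square torus} is $(\Z/m\Z)^2$ with four neighbors per node.

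\section{Main Results}

We state the general guarantees first, then the sharp ones, and then the result on the angle. The intermediate lemmas close the section. Full proofs that are not given here are in Appendix~\ref{app:proofs}.

\subsection{Gap-Free Recovery Guarantees}

Our first result is deterministic.

\begin{theorem}\label{thm:det}
Let $G$ be $\ell$-thick and $\bT\in\{\Delta\mathbf I,\bD\}$. Let $\bW$ be symmetric, with $W_{ij}=0$ whenever $E_{ij}=0$. If $\nu=\norm{\bW}/\Delta\le c$, then the largest eigenvalue of $\bT^{-1}(\bE+\bW)$ is simple. It has an eigenvector $\bv$ such that every node has at most $C\nu^2\Delta$ neighbors $j$ with $v_j\le0$. In particular,
\[
\rho(\bv,\one)\ge1-C\,\norm{\bW}^2/\Delta^2 .
\]
The constants depend only on $\ell$.
\end{theorem}
\begin{proof}[Proof sketch]
We switch the perturbation on continuously. While the local averages of $\bv$ dominate its local norms, they obey a Harnack inequality. That inequality makes the domination strict, so it never breaks down (Lemma~\ref{lem:cont}).
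\end{proof}

\begin{remark}
The Davis--Kahan bound used in~\cite{ZH} has the gap where Theorem~\ref{thm:det} has $\Delta$. On a ring the gap is $O(\Delta^3/n^2)$. Refinements such as~\cite{TV} still control the rotation of an eigenspace. Perron--Frobenius theory for matrices with negative entries~\cite{Nou} concerns nonnegative eigenvectors, whereas $\bv$ may have many negative entries. Theorem~\ref{thm:det} also covers an adversary who flips up to $\epsilon\Delta$ edges at each node, for small $\epsilon$, since then $\nu\le2\epsilon$.
\end{remark}

Under random noise the error is exponentially small.

\begin{theorem}\label{thm:thick}
Let $G$ be $\ell$-thick and $s\ge C$. For both spectral methods and every $\alpha<1$,
\[
\Prob\big(\rho(\yh,\yt)\ge\alpha\big)\ge1-ne^{-cs\Delta}-\frac{2e^{-cs}}{1-\alpha},
\qquad
\Prob\big(\rho(\yh,\yt)=1\big)\ge1-3ne^{-cs}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
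We remove one node and express its sign through the local averages of $\bv$. The proof of Theorem~\ref{thm:det} controls these averages, and what remains is a convex function of one row of noise.
\end{proof}

\begin{remark}
Thus $s\ge C$ and $s\Delta\ge C\log n$ give a small proportion of errors, and $s\ge C\log n$ gives exact recovery. By Lemma~\ref{lem:lower}, each of these three conditions is necessary for the class of thick graphs, up to constants and for any algorithm.
\end{remark}

\subsection{Sharp Recovery Guarantees}

\begin{theorem}\label{thm:sharp}
Fix $\ell$ and $p_0>0$. Consider $\ell$-flat graphs with $n\to\infty$, $p\ge p_0$ and $s\Delta/\log n\to\infty$. The normalized spectral method, and hence the spectral method if the graphs are regular, satisfies the following.
\begin{enumerate}
\item[(a)] If $s\to\infty$, then with high probability $\err\le\sum_i\exp\big(-(1-o(1))\,d_iI\big)$, where the $o(1)$ is uniform in $i$.
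\item[(b)] If the graphs are regular, $\Delta=o(n)$ and $s\to s_0\in(1,\infty)$, then $\rho(\yh,\yt)\to\Phi(\sqrt{s_0-1})$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The local averages of $\bv$ are positive and almost harmonic. By Lemma~\ref{lem:flat} they are almost constant on each neighborhood, however much they vary over the graph. In (b) the noise is as large as the signal, and we repeat the continuity argument with a local semicircle approximation.
\end{proof}

\begin{remark}
The exponent $d_iI$ is that of an oracle who knows every label except $y_i^*$. Abbe et al.~\cite{AFWZ} showed that unrefined eigenvector methods attain the exact recovery threshold for Gaussian synchronization on the complete graph and for the stochastic block model. The value in (b) is the one associated with the transition of a rank-one spike~\cite{BBP,BGN}. Bandeira et al.~\cite{BCSV} extend that transition to sparse and nonhomogeneous models, through the overlap of the eigenvector with the top eigenspace of the mean. In those works, label recovery comes with a nonvanishing overlap between the eigenvector and the labels. Here that overlap can vanish.
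\end{remark}

The square torus has bounded degree, and a single flipped edge is a perturbation of constant norm. The continuity argument applies to it as well.

\begin{theorem}\label{thm:grid}
There is an absolute constant $C$ such that, on the square torus with $n\ge C$ nodes and $1/n\le p\le\exp(-C\sqrt{\log n})$, the spectral method satisfies
\[
\Exp[\err]\le(3+Cp)\,p^2n .
\]
In particular, it recovers all labels with high probability if $p=o(n^{-1/2})$.
\end{theorem}
\begin{proof}[Proof sketch]
We cover the flipped edges by well-separated boxes and show that $\bv$ stays positive away from them. Near one or two flipped edges we solve the limiting equation with the lattice potential kernel. The only node there that can be wrong is one with two of its four edges flipped.
\end{proof}

\begin{remark}
An oracle who knows all other labels errs at a given node with probability $3p^2-2p^3$. Applied to an independent set, this bounds the probability of exact recovery of uniformly random labels by $(1-3p^2+2p^3)^{n/5}$. So $p=o(n^{-1/2})$ is necessary. The order $p^2n$ was obtained in~\cite{GRSY} for planar grids, including small constant $p$, by solving \eqref{eq:mle} with a matching algorithm. The gap of the torus is $O(1/n)$, so the bound of~\cite{ZH} is vacuous for every $p$.
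\end{remark}

\subsection{Angle Deviation}

\begin{theorem}\label{thm:angle}
Consider either
\begin{enumerate}
\item[(a)] grids of range $r$ in dimension $1$ or $2$, with $p\in(0,1/2)$ fixed and $\sqrt{\log n}\ll\Delta\ll n^{1/3}$; or
\item[(b)] the square torus, with $p\to0$ and $p=n^{-o(1)}$.
\end{enumerate}
Then a unit principal eigenvector satisfies $\norm{\bv}_1/\sqrt n\to0$ in probability. In particular, $\cos\theta(\bv,\yt)\to0$.
\end{theorem}
\begin{proof}[Proof sketch]
Regions with unusually little noise raise the largest eigenvalue above the level that typical regions can support. So typical regions carry almost none of the eigenvector.
\end{proof}

\subsection{Intermediate Lemmas}

The first lemma takes the place of eigenvector perturbation theory. It also shows that the top two eigenvalues never meet, without estimating their distance.

\begin{lemma}\label{lem:cont}
Let $(\bH_t)_{t\in[0,1]}$ be a continuous family of real matrices that are self-adjoint for one fixed inner product. Let
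\[
\cX=\{(t,\bv):\norm{\bv}=1,\ \bH_t\bv=\lambda_1(\bH_t)\bv\}.
\]
Suppose that $\cY\subseteq\cX$ is open and closed in $\cX$, contains a point with $t=0$, and never contains both $(t,\bv)$ and $(t,-\bv)$. Then $\lambda_1(\bH_t)$ is simple for all $t$, and there is a continuous map $t\mapsto\bv_t$ with $(t,\bv_t)\in\cY$.
\end{lemma}
\begin{proof}
Let $(t,\bv)\in\cY$. If the top eigenspace had dimension at least two, its unit sphere would be connected, and $(t,-\bv)$ would lie in $\cY$. So the eigenvalue is simple, and $\bv$ extends continuously to nearby $t$, staying in $\cY$. The projection of $\cY$ to $[0,1]$ is therefore open. It is also compact and nonempty, so it is all of $[0,1]$. Thus $\cY$ is the graph of a map, which is continuous because $\cY$ is compact.
\end{proof}

From now on, $\bP=\bT^{-1}\bE$, $\bQ=\bE/\Delta$ and $\bK=\frac1\ell\sum_{k=1}^\ell\bQ^k$.

\begin{lemma}\label{lem:thick}
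Let $G$ be $\ell$-thick.
\begin{enumerate}
\item[(a)] All degrees are at least $\Delta/\ell$. Hence $\bQ\le\bP\le\ell\bQ$, and the row sums of $\bP$ lie in $[1/\ell,1]$.
\item[(b)] If $\bff\ge0$ and $i\sim i'$, then $(\bK\bff)_i\ge\ell^{-2}(\bQ\bff)_{i'}\ge\ell^{-3}(\bP\bff)_{i'}$.
\item[(c)] $|B_r(i)|\le\ell^{2r}\Delta$. Moreover, some convex combination $\bM_3$ of $\bQ,\dots,\bQ^{2\ell-1}$ has $(\bM_3)_{ij}\ge\ell^{-4}/\Delta$ whenever $\dist(i,j)\le3$.
\item[(d)] (Harnack inequality.) If $\bff\ge0$ and $\bff/(2\ell)\le\bP\bff\le2\bff$, then $f_{i'}\le hf_i$ for all $i\sim i'$, where $h=2^{\ell+1}\ell^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply thickness with $i=j$. Then $k\ge2$ and $(\bE^k)_{ii}\le d_i\Delta^{k-2}$. Part (b) holds because $K_{ij}\ge\ell^{-2}/\Delta$ on $B_2(i)$.

For (c), write $\bK=\bQ\bK'$ with $\bK'=\frac1\ell\sum_{k=0}^{\ell-1}\bQ^k$, and let $\bM_r=\bQ\bK'^{\,r-1}$, so that $\bM_2=\bK$. By (b), $(\bM_{r+1})_{ij}\ge\ell^{-2}(\bM_r)_{i'j}$ for $i'\sim i$. By induction, $(\bM_r)_{ij}\ge\ell^{2-2r}/\Delta$ for $r\ge2$ and $j\in B_r(i)$. The row sums of $\bM_r$ are at most one, which gives the volume bound.

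For (d), $2^\ell f_i\ge(\bK\bff)_i\ge\ell^{-3}(\bP\bff)_{i'}\ge f_{i'}/(2\ell^4)$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $G$ be $\ell$-flat and $\bT=\bD$. Then $|B_r(i)|\le C(r+1)^C\Delta$. Moreover, for each $\eta>0$ there is $\epsilon>0$, depending only on $\ell$ and $\eta$, such that $\bff>0$ and $|\bP\bff-\bff|\le\epsilon\bff$ imply $f_j\le e^\eta f_i$ for all $i\sim j$.
\end{lemma}
\begin{proof}[Proof sketch]
We use a discrete form of Moser's energy estimate for $\log f$~\cite{Mos}. For Cayley graphs we add a maximum principle in the spirit of Choquet and Deny~\cite{CD}.
\end{proof}

The last lemma collects standard lower bounds.

\begin{lemma}\label{lem:lower}
Fix $p_0,\epsilon>0$. Let $\yt$ be uniformly random, let $p\ge p_0$, and let $\yh$ be any estimator computed from $\bA$.
\begin{enumerate}
\item[(a)] If $\Delta=n^{o(1)}$ and $\Delta I\le(1-\epsilon)\log n$, then $\Prob(\rho(\yh,\yt)=1)\to0$.
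\item[(b)] If $\Delta\to\infty$ and $s\to s_0\le1$, then $\rho(\yh,\yt)\to1/2$ in probability.
\item[(c)] The conclusion of (b) also holds on rings with $\Delta\le\sqrt n$ and $s\Delta\le c\log n$.
\end{enumerate}
\end{lemma}

\section{Guarantees for Different Classes of Graphs}\label{sec:classes}

We now verify the hypotheses for two standard families with locality. Throughout, $p\ge p_0>0$.

\begin{corollary}
Fix $\epsilon>0$ and the dimension. On grids of range $r$, the spectral method recovers all labels with high probability if $\Delta I\ge(1+\epsilon)\log n$. If $\log n\ll\Delta\ll n$ and $s\to s_0\in(1,\infty)$, its proportion of correct labels tends to $\Phi(\sqrt{s_0-1})>1/2$. Both thresholds are optimal, the first for $\Delta=n^{o(1)}$.
\end{corollary}
\begin{proof}
Let $k$ be the dimension. Each integer in $[-2r,2r]$ is a sum of three integers in $[-r,r]$ in at least $r^2/2$ ways. Discarding triples of steps that contain a zero vector, nodes within distance two are joined by at least $(r^2/2)^k-3(2r+1)^k$ walks of length three. This is at least $c\Delta^2$ for large $r$. For bounded $r$, every graph with $\Delta\ge2$ is $\Delta$-thick. The grid is an abelian Cayley graph, so Theorem~\ref{thm:sharp} and Lemma~\ref{lem:lower} apply.
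\end{proof}

For example, fix $p$ and take a ring with $\Delta I\sim(1+\epsilon)\log n$. With high probability every sign is correct, while by Theorem~\ref{thm:angle} the angle tends to $\pi/2$.

\begin{corollary}
Place $n$ independent uniform points on the unit two-dimensional torus, and join those within distance $r\le1/10$, where $nr^2\ge C\log n$. If $s\to\infty$ and $s\Delta/\log n\to\infty$, then with high probability the normalized spectral method makes at most $\sum_i\exp(-(1-o(1))d_iI)$ errors.
\end{corollary}
\begin{proof}
Tile the torus by equal squares of side between $r/100$ and $r/50$. With high probability each holds between half and twice its expected number of points. Then $\Delta\asymp nr^2$ and $|B_k(i)|\le Ck^2\Delta$. Given nodes $i,j$ within Euclidean distance $2r$, trisect the segment between them. Choose two distinct tiles, containing neither $i$ nor $j$, that lie within $r/10$ of the two trisection points. They supply $c\Delta^2$ walks of length three. So the graph is flat, and Theorem~\ref{thm:sharp}(a) applies.
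\end{proof}

\section{Concluding Remarks}

On graphs with locality, the magnitudes of the principal eigenvector record where the noise happens to be small, while its signs record the labels.

Our theorems concern the exact eigenvector. Its entries and its eigenvalue gap may be very small, and we make no claim that a nearly linear-time approximation has the same signs. Sparse expanders are not thick, so our results complement gap-based ones. We also leave open the case of constant $p$ on nearest-neighbor lattices. That case is related to the physics question of whether sums over paths with random signs keep their sign at long distances~\cite{NSS,BLS}, and the answer may depend on the dimension.

\begin{thebibliography}{99}\small
\bibitem{ABBS} E.~Abbe, A.~Bandeira, A.~Bracher and A.~Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. arXiv:1404.4749, 2014.
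\bibitem{AB} E.~Abbe and E.~Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 2020.
\bibitem{AFWZ} E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 2020.
\bibitem{BBP} J.~Baik, G.~Ben Arous and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 2005.
\bibitem{BLS} C.~Baldwin, C.~Laumann and B.~Spivak. Sign phase transition in the problem of interfering directed paths. \emph{Phys. Rev. B}, 2018.
\bibitem{BCSV} A.~Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453, 2024.
\bibitem{BvH} A.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 2016.
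\bibitem{BH} K.~Bello and J.~Honorio. Exact inference in structured prediction. \emph{NeurIPS}, 2019.
\bibitem{BGN} F.~Benaych-Georges and R.~Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 2011.
\bibitem{CKST} Y.~Chen, G.~Kamath, C.~Suh and D.~Tse. Community recovery in graphs with locality. \emph{ICML}, 2016.
\bibitem{CD} G.~Choquet and J.~Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris}, 1960.
\bibitem{CFKS} H.~Cycon, R.~Froese, W.~Kirsch and B.~Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{FRS} D.~Foster, D.~Reichman and K.~Sridharan. Inference in sparse graphs with pairwise measurements and side information. \emph{AISTATS}, 2018.
\bibitem{FS} J.~Fr\"ohlich and T.~Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. \emph{Comm. Math. Phys.}, 1983.
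\bibitem{GNW} J.~Gaudio, X.~Niu and E.~Wei. Exact community recovery in the geometric SBM. arXiv:2307.11196, 2023.
\bibitem{GRSY} A.~Globerson, T.~Roughgarden, D.~Sontag and C.~Yildirim. How hard is inference for structured prediction? \emph{ICML}, 2015. See also arXiv:1409.5834.
\bibitem{LL} G.~Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge, 2010.
\bibitem{Mos} J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.}, 1961.
\bibitem{NSS} V.~Nguyen, B.~Spivak and B.~Shklovskii. Tunnel hopping in disordered systems. \emph{Sov. Phys. JETP}, 1985.
\bibitem{Nou} D.~Noutsos. On Perron--Frobenius property of matrices having some negative entries. \emph{Linear Algebra Appl.}, 2006.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2020.
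\bibitem{Spi} F.~Spitzer. \emph{Principles of Random Walk}. Springer, 2nd edition, 1976.
\bibitem{TaoVu} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge, 2006.
\bibitem{TV} P.~Tran and V.~Vu. Davis--Kahan theorem under a moderate gap condition. arXiv:2510.22393, 2025.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{ZH} V.~Zheng and J.~Honorio. Provable guarantees for spectral structured prediction. arXiv:2609.18527, 2026.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

We use the following known results.

\begin{lemma}[Corollary 3.12 and Remark 3.13 in~\cite{BvH}]\label{lem:bvh}
Let $\bX$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $b$. Suppose that $\max_i\sum_j\Exp X_{ij}^2\le\sigma^2$. For $0<\epsilon\le1/2$ there is $c_\epsilon>0$ such that, for all $t\ge0$,
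\[
\Prob\big(\norm{\bX}\ge(1+\epsilon)2\sqrt2\,\sigma+t\big)\le ne^{-c_\epsilon t^2/b^2}.
\]
If the entries are symmetrically distributed, $2\sqrt2$ can be replaced by $2$.
\end{lemma}

\begin{lemma}[Talagrand's inequality; see Section 5.2 in~\cite{Ver}]\label{lem:tal}
If $F$ is a convex $L$-Lipschitz function of independent variables in $[-b,b]$, then $\Prob(|F-\Exp F|\ge t)\le2e^{-ct^2/(bL)^2}$.
\end{lemma}

\begin{lemma}[Information percolation~\cite{AB,PW}]\label{lem:perc}
For uniformly random labels, $\Exp\big[\Exp[y_i^*y_j^*\mid\bA]^2\big]$ is at most the probability that $i$ and $j$ are connected when each edge is kept independently with probability $\beta^2$.
\end{lemma}

\begin{lemma}[Lattice potential theory~\cite{LL,Spi}]\label{lem:lattice}
Let $\bP$ be the simple random walk operator.
\begin{enumerate}
\item[(a)] On $\Z^2$ or $\Z^3$, a nonnegative harmonic function on a ball varies by at most a constant factor on the concentric ball of half the radius. A harmonic function on $\Z^2$ that is bounded below by $-C\log(2+\norm{x})$ is constant.
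\item[(b)] The potential kernel $\pk$ of $\Z^2$ has the symmetries of the lattice and satisfies $\bP\pk-\pk=1_{\{0\}}$. Its first values are $\pk(0,0)=0$, $\pk(1,0)=1$, $\pk(1,1)=4/\pi$ and $\pk(2,0)=4-8/\pi$. The difference $\pk(x)-\frac2\pi\log\norm{x}$ converges as $x\to\infty$.
\end{enumerate}
\end{lemma}

\section{Detailed Proofs}\label{app:proofs}

We use the local norms
\[
\norm{\bff}_{i,r}=\Big(\frac1\Delta\sum_{j\in B_r(i)}f_j^2\Big)^{1/2}.
\]
If $G$ is $\ell$-thick and $\bN$ is supported on its edges, then
\begin{equation}\label{eq:local}
|(\bP\bff)_i|\le\ell\norm{\bff}_{i,1},\qquad\norm{\bN\bff}_{i,r}\le\norm{\bN}\,\norm{\bff}_{i,r+1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:det}}

Let $\bN=\bT^{-1}\bW$, so that $\norm{\bN}\le\ell\nu$. Let $\bH_t=\bP+t\bN$ and $\mu=\lambda_1(\bH_t)$. These matrices are self-adjoint for the inner product given by $\bT$. We have $\lambda_1(\bP)\in[1/\ell,1]$, and Weyl's inequality gives $|\mu-\lambda_1(\bP)|\le\ell\nu$. So $\mu\ge1/(2\ell)$ for small $\nu$. For $(t,\bv)\in\cX$ put $\bphi=\bP\bv$. The eigenvalue equation is
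\begin{equation}\label{eq:eig}
\mu\bv=\bphi+t\bN\bv .
\end{equation}
With $R=4\ell^3h^2$, define
\[
\cY=\{(t,\bv)\in\cX:\ \norm{\bv}_{i,2}\le R\varphi_i\text{ for all }i\}.
\]
This set is closed and never contains both $(t,\bv)$ and $(t,-\bv)$.

\paragraph{Step 1: A Harnack inequality for the averages.}
Let $(t,\bv)\in\cY$. Then $\bphi$ is nonnegative and nonzero. Applying $\bP$ to \eqref{eq:eig} and using \eqref{eq:local},
\begin{equation}\label{eq:almost}
|\bP\bphi-\mu\bphi|\le\ell^2\nu R\,\bphi .
\end{equation}
For small $\nu$, Lemma~\ref{lem:thick}(d) applies. So $\bphi>0$ and $\varphi_j\le h^{\dist(i,j)}\varphi_i$. In particular, $\norm{\bphi}_{i,2}\le\ell^2h^2\varphi_i$. Every node of $B_r(i)$ has at least $\Delta/\ell$ neighbors, all in $B_{r+1}(i)$. Hence, for all $r$,
\begin{equation}\label{eq:growth}
\norm{\bv}_{i,r}\le\Big(\frac\ell\Delta\sum_{j\in B_{r+1}(i)}\norm{\bv}_{j,1}^2\Big)^{1/2}\le C^{r+1}\varphi_i .
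\end{equation}

\paragraph{Step 2: The set $\cY$ is open.}
By \eqref{eq:eig} and \eqref{eq:growth}, for small $\nu$,
\[
\norm{\bv}_{i,2}\le2\ell\big(\norm{\bphi}_{i,2}+\ell\nu\norm{\bv}_{i,3}\big)\le(R/2+C\nu)\varphi_i<R\varphi_i .
\]
So $\cY$ is open in $\cX$. At $t=0$ the positive Perron vector satisfies $\bphi=\mu\bv$ and $\bP\bphi=\mu\bphi$. By Lemma~\ref{lem:thick}(d), it obeys $\norm{\bv}_{i,2}\le\ell^3h^2\varphi_i$ and so lies in $\cY$. Lemma~\ref{lem:cont} now shows that $\lambda_1(\bH_1)$ is simple, with an eigenvector $\bv$ such that $(1,\bv)\in\cY$.

\paragraph{Step 3: Counting wrong signs.}
If $j\sim i$ and $v_j\le0$, then \eqref{eq:eig} gives $|(\bN\bv)_j|\ge\varphi_j\ge\varphi_i/h$. Since $\norm{\bN\bv}_{i,1}\le\ell\nu R\varphi_i$, there are at most $C\nu^2\Delta$ such $j$. Sum over $i$, and note that each $j$ is counted at least $\Delta/\ell$ times. \qed

\subsection{Proof of Theorem~\ref{thm:thick}}

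Put $\bW=(\bA-\beta\bE)/\beta$ and $\bN=\bT^{-1}\bW$. Let $\cE=\{\norm{\bW}\le\nu\Delta\}$, where $\nu$ is a small constant. For $s\ge C$, Lemma~\ref{lem:bvh} gives $\Prob(\cE^c)\le ne^{-cs\Delta}$. On $\cE$, take $\mu,\bv,\bphi$ from the preceding proof at $t=1$.

\paragraph{Step 1: Removing a node.}
We use a leave-one-out argument, as is common in entrywise analysis~\cite{AFWZ}. Fix $i$. Let $\ba^\top$ and $\bb$ be row $i$ and column $i$ of $\bN$. Let $\bN'$ be $\bN$ with this row and column set to zero, and let $\bR'=(\mu-\bN')^{-1}$. Solving \eqref{eq:eig} for the entries other than $i$ and substituting gives
\begin{equation}\label{eq:cavity}
(\mu-\ba^\top\bR'\bb)\,v_i=\varphi_i+\ba^\top\bR'\bphi .
\end{equation}
The factor on the left equals $\bx^\top(\mu-\bN)\bx$ for $\bx=\be_i+\bR'\bb$. It is positive because $\mu>\norm{\bN}$.

Fix a constant $C_1\ge\ell$, and take $\nu$ small in terms of $\ell$ and $C_1$. Define
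\[
Z_m=\sqrt\Delta\,\norm{\ba^\top\bN'^m\bP},\qquad Z=\sum_{m\ge0}(2\ell C_1)^mZ_m .
\]
The vector $\ba^\top\bN'^m\bP$ is supported on $B_{m+2}(i)$. Expanding $\bR'$ in powers of $\bN'$, we obtain on $\cE$, for every vector $\bff$,
\begin{equation}\label{eq:Z}
\norm{\bff}_{i,r}\le\gamma C_1^{r+1}\ \text{ for all }r\quad\Longrightarrow\quad|\ba^\top\bR'\bP\bff|\le C\gamma Z .
\end{equation}

\paragraph{Step 2: Concentration of $Z$.}
Condition on $\bN'$, with $\norm{\bN'}\le\ell\nu$ as it is on $\cE$. The entries of $\ba$ are independent, centered and bounded by $2\ell/(\beta\Delta)$. Let $\bPi_m$ be the coordinate projection onto $B_{m+1}(i)$. Then $Z_m=\sqrt\Delta\norm{\ba^\top\bN'^m\bPi_m\bP}$. Each row of $\bP$ has squared norm at most $\ell/\Delta$, so $\bN'^m\bPi_m\bP$ has Frobenius norm at most $\ell^2(\ell^2\nu)^m$. Thus $Z$ is a convex $C\sqrt\Delta$-Lipschitz function of $\ba$, with mean at most $C/\sqrt s$. By Lemma~\ref{lem:tal},
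\begin{equation}\label{eq:Ztail}
\Prob(Z\ge u,\ \cE)\le2e^{-csu^2}\qquad\text{for }u\ge C/\sqrt s .
\end{equation}

\paragraph{Step 3: Conclusion.}
Choose $C_1$ at least as large as the constant in \eqref{eq:growth}, and apply \eqref{eq:Z} with $\bff=\bv$ and $\gamma=\varphi_i$. By \eqref{eq:cavity}, $v_i\le0$ forces $Z\ge c$. Hence $\Prob(v_i\le0,\ \cE)\le2e^{-cs}$. Markov's inequality gives the first claim, and a union bound gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

Keep the notation of the last proof, with $\bT=\bD$. By Lemma~\ref{lem:bvh} we can let $\nu\to0$ while $\Prob(\cE)\to1$. On $\cE$ we have $|\mu-1|\le\ell\nu$. By \eqref{eq:almost} and Lemma~\ref{lem:flat}, $\varphi_j\le e^\eta\varphi_i$ on all edges, for a deterministic $\eta\to0$.

Fix $i$, and let $\bff=\bv-\varphi_i\one$. Then $\bphi=\varphi_i\one+\bP\bff$, and
\[
\bff=(1-\mu)\bv+\bN\bv+(\bphi-\varphi_i\one).
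\]
Hence $\norm{\bff}_{i,r}\le(\nu+\eta)\varphi_iC_1^{r+1}$ for a suitable constant $C_1$. Let $Z'$ be the part of $Z$ with $m\ge1$. Since $\one=\bP\one$, the expansion behind \eqref{eq:Z} gives $|\ba^\top\bR'\one-\ba^\top\one/\mu|\le CZ'$. Therefore
\[
\big|\ba^\top\bR'\bphi/\varphi_i-\ba^\top\one/\mu\big|\le CZ'',\qquad Z''=(\nu+\eta)Z+Z'.
\]
The bounds on the mean and Lipschitz constant of $Z''$ are those for $Z$, multiplied by $C(\nu+\eta)=o(1)$. As in \eqref{eq:Ztail}, for each fixed $\delta>0$ we get $\Prob(CZ''\ge\delta/2,\ \cE)\le e^{-\omega(s)}$.

Suppose that $v_i\le0$ and $CZ''<\delta/2$. For large $n$, \eqref{eq:cavity} gives $\ba^\top\one\le-1+\delta$, which means $\sum_jA_{ij}\le\delta\beta d_i$. With $\tau=\frac12\log\frac{1-p}p$ we have $\Exp e^{-\tau A_{ij}}=e^{-I}$ on edges, and $\tau\beta\le CI$. So the last event has probability at most $\exp(-(1-C\delta)d_iI)$.

Since $d_iI\asymp s\to\infty$ and $\delta$ is arbitrary, $\Prob(v_i\le0,\ \cE)\le\exp(-(1-o(1))d_iI)$ uniformly in $i$. Apply Markov's inequality with the factor $e^{\sqrt s}$, which is absorbed in the $o(1)$. \qed

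\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

Here $\Delta\gg\log n$, $\beta\to0$, $\bP=\bE/\Delta$ and $\bN=(\bA-\beta\bE)/(\beta\Delta)$. Put $\sigma=s_0^{-1/2}<1$. Let $m_k$ be the moments of the semicircle law $\mathrm{sc}$ on $[-2\sigma,2\sigma]$.

\paragraph{Step 1: Semicircle approximation.}
Let $\bS$ have independent uniform signs on the edges. Generate $\bA$ by replacing each sign with $+1$ with probability $\beta$. The entries of $\bA-\bS-\beta\bE$ are centered and bounded, with variance at most $2\beta$. Put $\tN=\sigma\bS/\sqrt\Delta$. By Lemma~\ref{lem:bvh}, with high probability
\begin{equation}\label{eq:norms}
\norm{\bN-\tN}=o(1),\qquad\norm{\tN}\le2\sigma+o(1).
\end{equation}
We claim that, for each continuous function $F$ and each deterministic set of at most $3n^2$ unit vectors,
\begin{equation}\label{eq:iso}
\max_{\bx}\Big|\bx^\top F(\tN)\bx-\int F\,d\,\mathrm{sc}\Big|\to0\quad\text{in probability.}
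\end{equation}

Only walks that use every edge an even number of times contribute to $\Exp\tN^k$. Such walks are closed and have even length, so $\Exp\tN^k$ is diagonal. From a given node, the walks that visit $k/2+1$ nodes traverse trees, and their number is the Catalan number times $\Delta^{k/2}(1+O_k(1/\Delta))$. The others number $O_k(\Delta^{k/2-1})$. Thus the diagonal entries are $m_k+O_k(1/\Delta)$.

For fixed $z\ge4$, consider
\[
\Psi=\sup_{\norm{\by}\le1}\big(2\bx^\top\by-\by^\top(z-\tN)\by\big).
\]
It is convex and $2/\sqrt\Delta$-Lipschitz in the signs, and it equals $\bx^\top(z-\tN)^{-1}\bx$ when $\norm{\tN}\le3$. We have $\Prob(\norm{\tN}>3)\le e^{-c\Delta}$, and $\norm{\tN}\le\sqrt\Delta$ always. So $\Exp\Psi\to\sum_km_kz^{-k-1}$, uniformly in $\bx$. Lemma~\ref{lem:tal} and a union bound give \eqref{eq:iso} for $F(\lambda)=1/(z-\lambda)$ on $[-3,3]$. These functions span a dense subspace of $C[-3,3]$, which proves the claim.

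The columns of $\sqrt\Delta\,\bP$ are unit vectors. By polarization, \eqref{eq:norms} and \eqref{eq:iso} imply, for each fixed $k$,
\begin{equation}\label{eq:PNP}
\max_{i,j}\Delta\,\big|(\bP\bN^k\bP-m_k\bP^2)_{ij}\big|\to0\quad\text{in probability.}
\end{equation}

\paragraph{Step 2: The continuity argument.}
Let $\bH_t=\bP+t\bN$, $\mu=\lambda_1(\bH_t)$ and $\mu_t^*=1+t^2\sigma^2$. For $z>2t\sigma$ put
\[
g_t(z)=\sum_km_kt^kz^{-k-1}=\frac2{z+\sqrt{z^2-4t^2\sigma^2}}.
\]
Then $g_t(\mu_t^*)=1$ and $g_t'(z)\le-z^{-2}$. Since $\sigma<1$, we can fix $\eta\in(0,1/2)$ with
\[
q:=e^\eta\max_{t\in[0,1]}\frac{t(2\sigma+\eta)}{\mu_t^*-\eta}<1 .
\]
Assume that $\norm{\bN}\le2\sigma+\eta$. With $\bphi=\bP\bv$, let $\cY$ consist of the points of $\cX$ such that
\[
|\mu-\mu_t^*|\le\eta,\qquad\bphi\ge0,\qquad\varphi_j\le e^\eta\varphi_i\ \text{ for all }i\sim j .
\]
This set is closed and contains $(0,\one/\sqrt n)$. On $\cY$, equation \eqref{eq:eig} gives
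\begin{equation}\label{eq:series}
\bv=\sum_{k\ge0}t^k\mu^{-k-1}\bN^k\bphi .
\end{equation}
So $\bphi\ne0$, hence $\bphi>0$, and $(t,-\bv)\notin\cY$. By \eqref{eq:local} and polynomial volume growth,
\begin{equation}\label{eq:dom}
t^k\mu^{-k-1}\norm{\bN^k\bphi}_{i,r}\le Cq^ke^{\eta r}(r+k+1)^C\varphi_i .
\end{equation}
In particular, $\norm{\bv}_{i,r}\le C_r\varphi_i$, where $C_r$ also depends on $r$. Applying $\bP$ to \eqref{eq:series},
\[
\bphi-g_t(\mu)\bP\bphi=\sum_{k\ge0}t^k\mu^{-k-1}(\bP\bN^k\bP-m_k\bP^2)\bv .
\]
Fix $\epsilon>0$. By \eqref{eq:dom} and $m_k\le(2\sigma)^k$, the terms beyond some constant $k_0$ contribute at most $\epsilon\varphi_i/2$ to entry $i$. For $k\le k_0$, row $i$ of the matrix in parentheses is supported on $B_{k+2}(i)$. By \eqref{eq:PNP} and $\norm{\bv}_{i,r}\le C_r\varphi_i$, these terms contribute $o(\varphi_i)$. So with high probability, simultaneously for all points of $\cY$,
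\[
|\bphi-g_t(\mu)\bP\bphi|\le\epsilon\bphi .
\]
Since $\bP$ is doubly stochastic, summing over the nodes gives $|g_t(\mu)-1|\le\epsilon$. Hence $|\mu-\mu_t^*|\le9\epsilon$ and $|\bP\bphi-\bphi|\le3\epsilon\bphi$. For small $\epsilon$, Lemma~\ref{lem:flat} gives $\varphi_j\le e^{\eta/2}\varphi_i$ on all edges. All the inequalities that define $\cY$ are then strict, so $\cY$ is open and Lemma~\ref{lem:cont} applies.

Take $t=1$ and write $\mu^*=1+\sigma^2$. As $\epsilon$ was arbitrary, with high probability $\mu=\mu^*+o(1)$ and $\varphi_j=(1+o(1))\varphi_i$ uniformly over the edges. Let $\bR=(\mu^*-\tN)^{-1}$ and $\bu=\bR\one$. Compare \eqref{eq:series} term by term with the series for $\varphi_i\bu$. Each difference has local norm $o(\varphi_i)$ by \eqref{eq:local} and \eqref{eq:norms}, and both series obey \eqref{eq:dom}. Thus $\norm{\bv-\varphi_i\bu}_{i,1}=o(\varphi_i)$, uniformly in $i$. Averaging over $i$,
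\begin{equation}\label{eq:compare}
\frac1n\sum_j(v_j/\varphi_j-u_j)^2\to0\quad\text{in probability.}
\end{equation}

\paragraph{Step 3: The entries of $\bu$.}
Fix $i$. Let $\tN'$ be $\tN$ with row and column $i$ set to zero. We work on the event $\norm{\tN'}\le2\sigma+\eta$, and put $\bR'=(\mu^*-\tN')^{-1}$ and $\bx=\bR'\one$. As in \eqref{eq:cavity},
\[
u_i=R_{ii}\Big(1+\frac\sigma{\sqrt\Delta}\sum_{j\sim i}S_{ij}x_j\Big).
\]
By \eqref{eq:iso}, $R_{ii}\to g_1(\mu^*)=1$ and $(\bR^2)_{jj}\to-g_1'(\mu^*)=1/(1-\sigma^2)$, uniformly in $j$.

The law of $\tN'$ and our event are invariant under conjugation by diagonal sign matrices. So $(|x_j|)_j$ has the law of $(|(\bR'\bw)_j|)_j$, where $\bw$ is an independent uniform sign vector. Hence the $x_j$ have bounded fourth moments. Let $\bPi$ project onto the neighbors of $i$. Given $\bR'$, the variable $\Delta^{-1}\norm{\bPi\bR'\bw}^2$ has mean $\Delta^{-1}\mathrm{tr}(\bPi\bR'^2)$. Its variance is at most $2\Delta^{-2}\norm{\bR'\bPi\bR'}_F^2=O(1/\Delta)$. The matrix $\bR'^2-\bR^2$ has bounded rank and, with high probability, bounded norm. Therefore $\Delta^{-1}\sum_{j\sim i}x_j^2\to1/(1-\sigma^2)$ in probability.

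The signs $S_{ij}$ are independent of $\bx$. Lyapunov's central limit theorem shows that $u_i$ converges in law, uniformly in $i$, to a normal variable with mean $1$ and variance $\sigma^2/(1-\sigma^2)=1/(s_0-1)$.

Truncating the series for $\bu$ after $k$ terms changes it by at most $Cq^k\sqrt n$ in norm, with high probability. Truncated entries at distance more than $2k$ are independent, and $|B_{2k}(i)|=o(n)$. So the empirical average of any bounded Lipschitz function of the $u_i$ concentrates. The empirical law of $(u_j)$, and by \eqref{eq:compare} that of $(v_j/\varphi_j)$, therefore converges in probability to the same normal law. Its mass on $(0,\infty)$ is $\Phi(\sqrt{s_0-1})>1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:grid}}

Let $\Lambda_r(x)=\{y:\norm{y-x}_\infty\le r\}$, and let $\partial\Lambda_r(x)$ be its outermost layer. Let $\bA_t$ give weight $1-2t$ to flipped edges and weight $1$ to the others. Put $\lambda=\lambda_1(\bA_t)\le4$, $\delta=1-\lambda/4$ and $\bP=\bE/4$. An absolute integer $K\ge16$ is chosen in Step~2. Put $L=9K$.

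\paragraph{Step 1: Covering the flipped edges.}
We merge boxes, as is usual in multiscale analysis~\cite{FS}. Begin with one box of radius $1$ for each flipped edge, centered at an endpoint and owning that edge. Suppose that two boxes $\Lambda_r(x)$ and $\Lambda_{r'}(x')$, with $r'\le r$, have intersecting dilates $\Lambda_{4Kr}(x)$ and $\Lambda_{4Kr'}(x')$. Replace them by $\Lambda_{Lr}(x)$, which contains both and inherits their edges. Repeat until the dilates are disjoint.

By induction, a box $\Lambda_{L^j}(x)$ owns distinct flipped edges $e_0,\dots,e_j$ with $e_k\subseteq\Lambda_{L^k}(x)$. Therefore
\begin{equation}\label{eq:witness}
\Prob\big(\Lambda_{L^j}(x)\text{ is ever formed}\big)\le\prod_{k=0}^j18pL^{2k}.
\end{equation}
Let $J$ be the least integer with $L^J>p^{-1/8}$. For large $n$, the factors with $k\le J$ are at most $p^{1/2}$. So a box of radius $L^J$ is formed with probability at most
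\[
np^{J/2}\le n\exp\Big(-\frac{\log^2(1/p)}{16\log L}\Big)\le p^3,
\]
provided the constant in the theorem is large.

Next fix seven disjoint boxes of radius $\lceil p^{-1/4}\rceil$. With probability $1-O(p^3)$, one of them contains no flipped edge. The top eigenvector of that box, a product of sines, then shows that $\delta\le Cp^{1/2}$ for all $t$.

We work on the event $\cE$ that this bound holds and that all final radii are at most $p^{-1/8}\le n^{1/8}$. It has probability $1-O(p^3)$. For each final box $\Lambda_r(x)$, we have $\delta K^2r^2=o(1)$ uniformly. Call $\Lambda_{Kr}(x)$ its \emph{hole}. The complement $\Omega$ of the holes is connected and contains at least $8n/9$ nodes.

\paragraph{Step 2: Positivity outside the holes.}
Let $\bv$ be a top eigenvector of $\bA_t$ with $\bv\ge0$ on $\Omega$. Fix a final box, omit its center from the notation, and let $M$ be the maximum of $\bv$ on $\partial\Lambda_{2Kr}$. We claim that
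\begin{equation}\label{eq:annulus}
|\bv|\le2M\ \text{ on }\Lambda_{2Kr},\qquad\bv\ge cM\ \text{ on }\Lambda_{2Kr}\setminus\Lambda_{Kr}.
\end{equation}

All weights have absolute value at most one, so $|\bv|\le\bP|\bv|+\delta|\bv|$. A simple random walk in $\Lambda_{2Kr}$ reaches $\partial\Lambda_{2Kr}$ in expected time at most $8K^2r^2$. By optional stopping, the maximum $M'$ of $|\bv|$ on this box satisfies $M'\le M+8\delta K^2r^2M'$. This proves the first bound.

On $\Lambda_{4Kr}\setminus\Lambda_r$ we have $\bE\bv=\lambda\bv$. Choose $\kappa$ with $2\cosh\kappa=6-\lambda$. Then $(y,k)\mapsto v_y\cosh(\kappa k)$ is harmonic on the corresponding region of $\Z^3$, and nonnegative for $y\notin\Lambda_{Kr}$. Apply Lemma~\ref{lem:lattice}(a) along a chain of boundedly many balls of radius $Kr/2$, centered on $\partial\Lambda_{2Kr}\times\{0\}$. This gives $\bv\ge c_1M$ on $\partial\Lambda_{2Kr}$, where $c_1\in(0,1]$ does not depend on $K$.

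Now start the walk at $z\in\Lambda_{2Kr}\setminus\Lambda_{Kr}$, and stop it on $\partial\Lambda_{2Kr}\cup\Lambda_r$. Optional stopping for $\pk$ shows that it stops in $\Lambda_r$ with probability $w\le C/\log K$, where $C$ does not depend on $K$. Optional stopping for $\bv$ gives
\[
v_z\ge c_1M(1-w)-2Mw-16\delta K^2r^2M .
\]
Fix $K$ so large that $w\le c_1/8$. This proves \eqref{eq:annulus}.

Suppose that $v_z=0$ for some $z\in\Omega$. If $z$ is adjacent to a hole, then \eqref{eq:annulus} gives $M=0$, and $\bv$ vanishes on that $\Lambda_{2Kr}$. Otherwise the eigenvalue equation forces $\bv$ to vanish at the four neighbors of $z$. Since $\Omega$ is connected, it follows that $\bv=0$, a contradiction. Hence $\bv>0$ on $\Omega$.

So $\cY=\{(t,\bv)\in\cX:\bv\ge0\text{ on }\Omega\}$ satisfies the hypotheses of Lemma~\ref{lem:cont}. We obtain a continuous path $\bv_t$ of simple top eigenvectors, starting from $\one/\sqrt n$, that are all positive on $\Omega$.

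\paragraph{Step 3: One or two flipped edges in $\Z^2$.}
We first note two consequences of Lemma~\ref{lem:lattice}(b). The minimum principle gives $\pk\ge1$ away from the origin. Also, $\pk(x+(1,0))-\pk(x)$ is harmonic outside $\{(0,0),(-1,0)\}$ and tends to zero. Outside those two points, its absolute value is therefore largest at one of their neighbors. The listed values give
\begin{equation}\label{eq:grad}
|\pk(x)-\pk(y)|\le\gamma:=3-8/\pi<1/2\qquad\text{for adjacent }x,y\ne0 .
\end{equation}

Let $F$ consist of one or two edges of $\Z^2$, with weight $1-2t$. If two edges share an endpoint, call it the \emph{junction}. Let $\bv\ne0$ solve $\bA_t\bv=4\bv$ on $\Z^2$, with $\bv\ge0$ except possibly at the junction. We show that $\bv>0$ except possibly at the junction.

The equation reads $(\bP\bv-\bv)_x=q_x$, where $q_x=\frac t2\sum_{y:xy\in F}v_y$. By the Liouville statement in Lemma~\ref{lem:lattice}(a),
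\begin{equation}\label{eq:rep}
v_y=\text{constant}+\sum_xq_x\,\pk(y-x).
\end{equation}

\emph{No junction.} A zero at a node outside $F$ spreads to its neighbors. So if $\bv$ has a zero, then $v_x=0$ for some edge $xy\in F$. Then $q_y=0$ and $q_x\le v_y/2$. If there is a second edge $x'y'$, name its ends so that $q_{x'}\ge q_{y'}\ge0$. By \eqref{eq:rep},
\[
0\le v_{x'}-v_x=(q_x-q_{x'})\,\pk(x-x')+q_{y'}\big(1-\pk(x-y')\big).
\]
The last term is nonpositive, so $q_{x'}\le q_x$. With or without a second edge, \eqref{eq:rep} and \eqref{eq:grad} now give
\[
v_y=v_y-v_x\le(1+2\gamma)q_x\le(\tfrac12+\gamma)v_y .
\]
Hence $v_y=0$, all the $q$'s vanish, and $\bv=0$. This is a contradiction.

\emph{Junction $x$, with $F=\{xy,xy'\}$.} Here $q_y=q_{y'}=tv_x/2$ and $q_x=t(v_y+v_{y'})/2\ge0$. For each neighbor $z$ of $x$, \eqref{eq:rep} gives
\[
v_z=q_x+\kappa_zv_x,\qquad\kappa_z=1+\tfrac t2\big(\pk(z-y)+\pk(z-y')-2\big)\ge\tfrac12 .
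\]
Adding the equations for $y$ and $y'$ gives $(\kappa_y+\kappa_{y'})v_x=(1-t)(v_y+v_{y'})$. So $v_x\ge0$. A zero at any node other than $x$ spreads to some neighbor $z$ of $x$. This forces $q_x=v_x=0$, and again $\bv=0$.

\paragraph{Step 4: A finite version.}
We claim that for each $D$ there is $R=R(D)\ge D+2$ with the following property. Let $F\subseteq\Lambda_{D-1}$ be as above, $t\in[0,1]$ and $\lambda\in[4-1/R,4]$. Suppose that $\bA_t\bv=\lambda\bv$ on $\Lambda_R$, that $\bv\ge0$ on $\Lambda_R$ except possibly at the junction, and that $\bv$ is not identically zero on $\Lambda_{D+1}$. Then $\bv>0$ on $\Lambda_D$, except possibly at the junction.

Otherwise there are counterexamples with $R\to\infty$. We may assume that they have the same $F$ and the same zero, and that $\max_{\Lambda_{D+1}}|\bv|=1$. At a node $y\in\Lambda_{R-1}\setminus\Lambda_D$, the equation bounds each neighboring value by $4v_y$. So the vectors are locally bounded, and a subsequence converges pointwise, together with $t$. The limit contradicts Step~3.

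\paragraph{Step 5: Counting errors.}
Call a hole \emph{small} if its box has radius $1$ or $L$. Each node $z$ of a small hole has a flipped edge inside $\Lambda_{D_0}(z)$, where $D_0=2KL$. Define the constants
\[
D_1=2D_0+2,\quad R_1=R(D_1),\quad D_2=R_1+2D_0+2,\quad R_2=R(D_2),\quad R_3=R_2+D_0+1 .
\]
Call $z$ \emph{exceptional} if $\Lambda_{R_3}(z)$ contains three flipped edges or meets a hole that is not small. By \eqref{eq:witness}, the probability that $\cE$ holds and $z$ is exceptional is at most
\[
Cp^3+C\sum_{j=2}^{J-1}L^{2j}\prod_{k=0}^j18pL^{2k}=O(p^3),
\]
because consecutive terms of the sum have ratio at most $L^2p^{1/2}$.

Let $z$ be a node of a hole that is not exceptional. Let $F$ be the set of flipped edges in $\Lambda_{R_1+D_0+1}(z)$. Then $k=|F|$ is $1$ or $2$, and we put $(D,R)=(D_k,R_k)$. In both cases $F\subseteq\Lambda_{D-D_0-1}(z)$, and $\Lambda_{R+D_0+1}(z)$ contains no other flipped edge. Hence $\Lambda_R(z)\setminus\Lambda_D(z)\subseteq\Omega$.

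Suppose that $\bv_t$ vanishes, for some $t$, at a node of $\Lambda_D(z)$ other than the junction. At the first such $t$, Step~4 gives a contradiction for large $n$. We conclude that, on $\cE$, the vector $\bv=\bv_1$ is positive at $z$ unless $z$ is exceptional or has exactly two flipped edges.

Finally, consider the configurations in which exactly two edges at $z$ are flipped, $\lambda_1(\bA)$ is simple, and the eigenvector can be signed to be positive at more than half of the other nodes. Use that sign, which agrees with $\bv_1$ on $\cE$. These configurations have probability at most $6p^2$. Negating the four edges at $z$ is a measure-preserving involution on them, and it changes the eigenvector only by negating $v_z$. So they produce an error at $z$ with probability at most $3p^2$, including the coin toss when $v_z=0$. Altogether, each node is wrong with probability at most $3p^2+O(p^3)$. \qed

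\subsection{Proof of Theorem~\ref{thm:angle}}

We use rare-region (Lifshitz) arguments from the theory of random operators and the IMS localization formula; see~\cite{CFKS}. Write $\lambda=\lambda_1(\bA)$.

\paragraph{Part (a).}
Let $b=\Delta r$ and $\chi^z_i=(1-\norm{i-z}_\infty/b)_+$. The sum $S=\sum_z(\chi_i^z)^2$ does not depend on $i$, and is comparable to the volume of $\Lambda_b(z)$. Let $X_z\le\lambda$ be the largest eigenvalue of $\bA$ restricted to $\Lambda_b(z)$. For every $\chi$, the eigenvalue equation gives
\[
(\chi\bv)^\top(\lambda-\bA)(\chi\bv)=\sum_{ij\in E}A_{ij}v_iv_j(\chi_i-\chi_j)^2 ,
\]
where $\chi\bv$ is the entrywise product. We have $\sum_z(\chi^z_i-\chi^z_j)^2\le CS/\Delta^2$ on edges, and $\sum_{ij\in E}|v_iv_j|\le\Delta$. Hence
\begin{equation}\label{eq:ims}
\sum_z(\lambda-X_z)\norm{\chi^z\bv}^2\le CS/\Delta .
\end{equation}

Fix a small $\delta>0$ and a large $\omega$. Choose $x$ with $\Prob(X_z\ge x)\ge\delta\ge\Prob(X_z>x)$. Restrict all matrices to one box, and let $\bu$ be a unit eigenvector for $X_z$. With high probability $\norm{\bA-\beta\bE}=o(\Delta)$. The average degree inside the box is $(1-o(1))\Delta$. So $X_z=(\beta+o(1))\Delta$, $\bu^\top\bE\bu=(1-o(1))\Delta$, and $\bu^\top(\bE-\bA)\bu\ge p\Delta$.

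Form $\bA'$ by repairing each flipped edge of the box independently with probability $q=\omega/\Delta^2$. Given $\bA$, the gain $\bu^\top(\bA'-\bA)\bu$ has mean at least $p\omega/\Delta$ and variance at most $8\omega/\Delta^2$. By Chebyshev's inequality, $\lambda_1(\bA')\ge x+p\omega/(2\Delta)$ with probability at least $\delta/3$.

The matrix $\bA'$ has noise level $p(1-q)$, and the box has $O(\Delta^4)$ edges. So the likelihood ratio of $\bA'$ with respect to $\bA$ has second moment at most $(1+q^2)^{C\Delta^4}\le e^{C\omega^2}$. By Cauchy--Schwarz,
\[
\Prob\big(X_z\ge x+p\omega/(2\Delta)\big)\ge\delta^2e^{-C\omega^2}/9 .
\]
The number of disjoint boxes tends to infinity, since $n\gg\Delta^3$. So $\lambda\ge x+p\omega/(2\Delta)$ with high probability. Then \eqref{eq:ims} gives $\sum_{z:X_z\le x}\norm{\chi^z\bv}^2\le CS/(p\omega)$. Let $n_+=|\{z:X_z>x\}|$, so that $\Exp n_+\le\delta n$. Using $\sum_z\norm{\chi^z\bv}^2=S$ and Cauchy--Schwarz twice,
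\[
\frac{\norm{\bv}_1}{\sqrt n}\le\frac1{\sqrt{nS}}\sum_z\norm{\chi^z\bv}\le\sqrt{\frac C{p\omega}}+\sqrt{\frac{n_+}n}.
\]
Since $\delta$ and $\omega$ are arbitrary, (a) follows.

\paragraph{Part (b).}
A box of side $c\sqrt{(\log n)/p}$ has no flipped edge with probability at least $n^{-1/2}$, and there are $n^{1-o(1)}$ disjoint such boxes. So with high probability
\[
\sum_{ij\in E}(v_i-A_{ij}v_j)^2=4-\lambda\le Cp/\log n .
\]
Tile the torus by rectangles with sides in $[b,2b]$, where $b=\lceil\omega/\sqrt p\rceil$. Call a tile good if it contains a unit square with exactly one flipped edge. A tile is not good with probability at most $e^{-c\omega^2}$.

Let $Y$ be the part of the above sum inside a good tile. Going around its special square shows that $v_o^2\le Y$ at a corner $o$. We have $\big||v_i|-|v_j|\big|\le|v_i-A_{ij}v_j|$, and effective resistances within the tile are $O(\log b)$. So $v_i^2\le CY\log b$ throughout the tile. The good tiles therefore carry squared norm at most $C\omega^2\log b/\log n=o(1)$. The other tiles contain an expected fraction at most $e^{-c\omega^2}$ of the nodes. Apply Cauchy--Schwarz and let $\omega\to\infty$. \qed

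\subsection{Proof of Lemma~\ref{lem:flat}}

The volume bound needs proof only for Cayley graphs, where we use Ruzsa's covering argument~\cite{TaoVu}. Write $B_r=B_r(0)$. Choose a maximal $U\subseteq B_3$ such that the sets $x+B_1$, for $x\in U$, are disjoint. They lie in $B_4$, so $|U|\le\ell^8$. By maximality, $B_3\subseteq U+B_2$. By induction, $B_{r+2}\subseteq rU+B_2$, and the $r$-fold sumset $rU$ has at most $(r+1)^{|U|}$ elements.

Now let $\epsilon\le1/2$ and $u_i=\log f_i$. By Lemma~\ref{lem:thick}(d), $|u_i-u_j|\le\log h$ on edges. For a set $U$ of nodes, let $\cD(U)$ be the sum of $(u_i-u_j)^2$ over the edges inside $U$.

\paragraph{Step 1: An energy estimate.}
For any function $\chi$ on the nodes,
\[
\sum_id_i\chi_i^2\frac{(\bP\bff-\bff)_i}{f_i}
=\sum_{ij\in E}\Big[\big(\chi_ie^{(u_j-u_i)/2}-\chi_je^{(u_i-u_j)/2}\big)^2-(\chi_i-\chi_j)^2\Big].
\]
If $\chi=1$ on $U$, then $|2\sinh(x/2)|\ge|x|$ gives
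\begin{equation}\label{eq:energy}
\cD(U)\le\sum_{ij\in E}(\chi_i-\chi_j)^2+\epsilon\Delta\sum_i\chi_i^2 .
\end{equation}

\paragraph{Step 2: A steep edge costs energy.}
Let $r_0=2\ell$ and $i\sim i'$. Choose independent uniform neighbors $j$ of $i$ and $j'$ of $i'$. By Lemma~\ref{lem:thick}(a) and (c), given $j$, the probability that $j'=x$ is at most $\ell^5(\bM_3)_{jx}$. Let $(X_k)$ be simple random walk from $i$. Since $\bQ\le\bP$,
\[
\Exp|u_j-u_{j'}|\le\ell^5\sum_{k=1}^{2\ell-1}\Exp|u_{X_k}-u_{X_{k+1}}|\le C\sqrt{\cD(B_{r_0}(i))}/\Delta .
\]
The last step is Cauchy--Schwarz: for $k\ge1$, the pair $(X_k,X_{k+1})$ equals any given directed edge with probability at most $\ell^2/\Delta^2$. Also $|f_i-f_{i'}|\le\epsilon(f_i+f_{i'})+\Exp|f_j-f_{j'}|$, and all these values of $f$ are comparable. Hence
\begin{equation}\label{eq:steep}
|u_i-u_{i'}|\le C\Big(\epsilon+\sqrt{\cD(B_{r_0}(i))}/\Delta\Big).
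\end{equation}

\paragraph{Step 3: Quadratic growth.}
For $0\le k<J$, let $\chi^k$ equal one on $B_{2^kr_0}(i)$ and decrease linearly in the distance from $i$, reaching zero at distance $2^{k+1}r_0$. Let $\chi$ be the average of these $J$ functions. At most one of them varies across any given edge. So \eqref{eq:energy} and the volume bound give
\[
\cD(B_{r_0}(i))/\Delta^2\le C/J+C4^J\epsilon .
\]
Choose $J$ large and then $\epsilon$ small, and apply \eqref{eq:steep}.

\paragraph{Step 4: Abelian Cayley graphs.}
Suppose that $M=\max_if_{i+g}/f_i>e^\eta$ for some generator $g$. We may assume that the maximum is attained at $0$. Put $w_i=Mf_i-f_{i+g}\ge0$. Translations commute with $\bP$, and $M\le h$, so $|\bP\bw-\bw|\le2h\epsilon\bff$. Hence $\bK\bw\le\bw+C\epsilon\bff$. By Lemma~\ref{lem:thick}(b), for $i'\sim i$,
\[
w_{i'}/f_{i'}\le C(w_i/f_i+\epsilon).
\]
Fix a large $R$. Since $w_0=0$, for small $\epsilon$ we get $u_{i+g}-u_i\ge\eta/2$ throughout $B_R$. By \eqref{eq:steep}, $\cD(B_{r_0}(i))\ge c\eta^2\Delta^2$ for all $i\in B_R$.

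Sum over $i\in B_r$, where $r\le R$. Each edge is counted at most $C\Delta$ times. Using \eqref{eq:energy} with $\chi$ the indicator of $B_{r+r_0}$,
\[
c\eta^2\Delta|B_r|\le\cD(B_{r+r_0})\le\Delta\big(|B_{r+r_0+1}|-|B_r|\big)+\epsilon\Delta|B_{r+r_0+1}| .
\]
For small $\epsilon$, this gives $|B_{r+r_0+1}|\ge(1+c\eta^2/2)|B_r|$ for all $r\le R$. Since $|B_1|\ge\Delta$, it contradicts polynomial growth once $R$ is large in terms of $\ell$ and $\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

For (a), take an independent set of at least $n/(\Delta+1)$ nodes and reveal all other labels. What remains are independent binary tests, each with at most $\Delta$ observations. Add observations so that each test has $\Delta'\in\{\Delta,\Delta+1\}$ of them, with $\Delta'$ even. A tie has probability at least $e^{-\Delta'I}/(\Delta'+1)\ge n^{-1+\epsilon-o(1)}$, and causes an error with probability $1/2$. So the probability that all $n^{1-o(1)}$ tests succeed tends to zero.

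For (b) and (c), Lemma~\ref{lem:perc} and Cauchy--Schwarz give
\[
\Exp\big[(2\rho(\yh,\yt)-1)^2\big]\le\frac1{n^2}\sum_{i,j}\Exp\big|\Exp[y_i^*y_j^*\mid\bA]\big|\le\Big(\frac1{n^2}\sum_{i,j}\Prob(i\leftrightarrow j)\Big)^{1/2},
\]
where $\leftrightarrow$ denotes connection in the percolation.

In (b), each cluster is dominated by a branching process whose offspring law converges to Poisson$(s_0)$. The limiting process dies out, so cluster sizes are tight and the right side tends to zero.

In (c), consider cut points of the ring spaced at least $r$ apart. The sets of edges that pass over them are disjoint, and each has at most $\Delta^2$ edges. Each set is entirely deleted with probability at least $e^{-2I\Delta^2}\ge n^{-1/4}$, if $c$ is small. For fixed $\delta>0$, two nodes at least $\delta n$ positions apart have order $\sqrt n$ or more cut points on each arc between them. So they are disconnected with high probability, and the right side again tends to zero. \qed

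\end{document}
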